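\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\um}{\underline{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf An Elementary Proof of Minimax Optimality for Thresholded Projection Estimators in Functional Linear Models}
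\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cardot and Johannes showed that a thresholded projection estimator of the slope in the functional linear model is minimax optimal for a large family of weighted risks. We give a short, self-contained proof of this theorem. The upper bound follows from the normal equations, the Cauchy--Schwarz inequality, and Chebyshev's inequality applied to a fixed number of blocks of the sample. The lower bound follows from one explicit posterior mean. Since only variances of sums are computed, fourth moments suffice where the original statement asks for moments of order $4k\ge16$. The estimator and its tuning are unchanged.
\end{abstract}

\noindent{\it Keywords:} Functional linear model, Galerkin solution, Link condition, Minimax rate, Fourth moments.

\section{Introduction}\label{sec:intro}

The functional linear model is a basic tool of functional data analysis \citep{RS}. It relates a real response $Y$ to a centered random function $X$ in $L^2[0,1]$ through
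\begin{equation}\label{model}
Y=\ip{\beta,X}+\sigma\epsilon,\qquad \sigma>0,
\end{equation}
where $\ip{\cdot,\cdot}$ is the usual inner product, with norm $\nm{\cdot}$. We suppose that $\Ex\nm{X}^2<\infty$ and that the error $\epsilon$ has mean zero and variance one. The error is uncorrelated with $X$, but need not be independent of it. The covariance operator $\Gamma f=\Ex[\ip{X,f}X]$ is nuclear, so that recovering the slope $\beta$ from the equation $g:=\Ex[YX]=\Gamma\beta$ is an ill-posed problem. Given independent copies $(Y_i,X_i)$, $1\le i\le n$, of $(Y,X)$, we put
\[
\widehat g:=\frac1n\sum_{i=1}^nY_iX_i,\qquad \widehat\Gamma:=\frac1n\sum_{i=1}^n\ip{X_i,\cdot}X_i .
\]

Optimal rates were obtained by \citet{HH} for principal components regression and by \citet{CKS} for smoothing splines. \citet{CJ}, referred to as CJ below,\footnote{Numbers of statements and equations in CJ refer to the arXiv version dated December 17, 2008.} work instead in a fixed orthonormal basis $\{\psi_j\}$, which need not diagonalize $\Gamma$. Write $[f]_{\um}$ for the vector of the first $m$ coefficients $[f]_j=\ip{f,\psi_j}$ of a function, and $[T]_{\um}=(\ip{T\psi_l,\psi_j})_{j,l\le m}$ for an operator. Given a dimension $m$ and a threshold $\gamma$, their estimator is the element $\widehat\beta$ of $\Psi_m:=\operatorname{span}\{\psi_1,\dots,\psi_m\}$ with
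\begin{equation}\label{est}
[\widehat\beta]_{\um}=
\begin{cases}
[\widehat\Gamma]_{\um}^{-1}[\widehat g]_{\um},&\text{if $[\widehat\Gamma]_{\um}$ is nonsingular and }\nm{[\widehat\Gamma]_{\um}^{-1}}\le\gamma,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
For a positive sequence $\omega$ let $\nm{f}_\omega^2:=\sum_j\omega_j[f]_j^2$. The main result of CJ is an upper bound for the risk $\Ex\nm{\widehat\beta-\beta}_\omega^2$ over ellipsoids (their Theorem 2.4), which matches a lower bound valid for all estimators (their Theorem 2.3).

CJ prove the upper bound by expanding $[\widehat\Gamma]_{\um}^{-1}$ around $[\Gamma]_{\um}^{-1}$ and bounding high moments of three empirical averages with a moment inequality for independent sums. A further lemma on the Galerkin method supplies the bias and several matrix comparisons. Their lower bound passes through the Kullback--Leibler divergence and the Hellinger affinity. \citet{CoJ} take the theorem as the benchmark for a data-driven choice of $m$, and \citet{JS} study linear functionals of the same estimator under moments of order at least $48$. Related least squares estimators are analysed by \citet{BR} and \citet{Sph}, for the prediction risk and for regressors whose covariance is diagonal in the Fourier basis. We know of no other proof of the theorem of CJ in its full generality.

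The proof of the upper bound given here rests on three observations.
\begin{enumerate}
\item The inverse matrix need not be expanded. The Cauchy--Schwarz inequality can be applied to the normal equations in $\R^m$ or in $\R^n$. The first choice gives the right order when $[\widehat\Gamma]_{\um}\ge[\Gamma]_{\um}/8$, and the second gives a crude bound whenever the threshold is passed.
\item The event just mentioned is one-sided, and $\widehat\Gamma$ is a sum of non-negative operators. If we cut the sample into $2r$ blocks, it is enough that half of them behave well. Independence then raises Chebyshev's bound to the power $r$, which replaces all high moment estimates.
\item The residual of the Galerkin solution is orthogonal to $\Psi_m$, and $\Gamma$ is small on $\Psi_m^\perp$. One more use of the Cauchy--Schwarz inequality therefore bounds the bias.
\end{enumerate}

Each of these devices has a history. Separating the event on which the empirical norm dominates the true one, and using elsewhere that least squares is a projection, is customary in random design regression; see \citet{Bar} and, for functional data, \citet{BR} and \citet{Sph}. That the lower tail of a sample covariance matrix requires few moments is the theme of \citet{Oli} and \citet{KM}. The majority vote over blocks is the median-of-means device, applied to least squares by \citet{HS} and to quadratic processes by \citet{Men}. The third observation is a variant of the Aubin--Nitsche argument \citep[see][]{Cia}. For the lower bound we keep Assouad's cube \citep[see][]{Tsy}, as CJ do, and use the classical posterior mean of a sign in Gaussian noise. Our contribution is to combine elementary forms of these ideas into a proof of the whole theorem. No result of the works just cited is used without proof.

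Section \ref{sec:gen} states the assumptions and the two bounds. Section \ref{sec:ex} specializes them to prediction and to derivatives, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Risk bounds, the general case}\label{sec:gen}

\subsection{Notations and assumptions.}
The setting is that of CJ. The slope belongs to the ellipsoid
\[
\cW_b^\rho:=\{f\in L^2[0,1]:\nm{f}_b^2\le\rho\},\qquad\rho>0 .
\]

\paragraph{Matrix and operator notations.}
Vectors carry the Euclidean norm and matrices the spectral norm, both written $\nm{\cdot}$. For self-adjoint $S$ and $T$, the relation $S\le T$ means that $T-S$ is non-negative definite. We denote by $\Pi_m^\perp$ the orthogonal projection onto $\Psi_m^\perp$. The operator $\Gamma$ is supposed to be strictly positive, so each $[\Gamma]_{\um}$ is invertible.

\paragraph{Moment assumptions.}
For $\eta\ge1$ we write $\epsilon\in\cE_\eta^q$ if $\Ex|\epsilon|^q\le\eta$, and $X\in\cX_\eta^q$ if
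\[
\Ex\bigl|[X]_j/\ip{\Gamma\psi_j,\psi_j}^{1/2}\bigr|^q\le\eta
\quad\text{and}\quad
\Ex\bigl|([\Gamma]_{\um}^{-1/2}[X]_{\um})_j\bigr|^q\le\eta
\qquad\text{for all }1\le j\le m<\infty .
\]

\paragraph{Link condition.}
Given a positive sequence $\upsilon$ and $d\ge1$, we write $\Gamma\in\cN_\upsilon^d$ if
\begin{equation}\label{link}
d^{-1}\nm{f}_{\upsilon^2}\le\nm{\Gamma f}\le d\,\nm{f}_{\upsilon^2}\qquad\text{for all }f\in L^2[0,1].
\end{equation}

\begin{assumption}\label{ass}
The sequences $\omega$, $b$, $\upsilon$ are positive and $\omega_1=b_1=\upsilon_1=1$. The sequences $1/b$, $\omega/b$, $\upsilon$ and $\upsilon^2/\omega$ are non-increasing, and $\Lambda:=\sum_j\upsilon_j<\infty$.
\end{assumption}

Throughout this section we observe an $n$-sample from \eqref{model}, we suppose that $\Gamma\in\cN_\upsilon^d$, and Assumption \ref{ass} is in force. We set
\[
V_m:=\frac1n\sum_{j=1}^m\frac{\omega_j}{\upsilon_j},\qquad \kappa_m:=\max_{j\le m}\frac{\omega_j}{\upsilon_j}.
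\]
The dimension $m_*=m_*(n)$ and the rate $\delta_n^*$ are chosen so that, for some $\Delta\ge1$,
\begin{equation}\label{mstar}
\delta_n^*=\omega_{m_*}/b_{m_*}\qquad\text{and}\qquad\Delta^{-1}\le V_{m_*}/\delta_n^*\le\Delta .
\end{equation}

\subsection{The lower bound.}

\begin{theo}\label{th:lower}
Let $\epsilon$ be standard normal and independent of $X$. Then every estimator $\widetilde\beta$ satisfies, for every $m\ge1$,
\[
\sup_{\beta\in\cW_b^\rho}\Ex\nm{\widetilde\beta-\beta}_\omega^2\ge\frac12\min\Bigl\{\frac{\sigma^2}{2d}V_m,\ \rho\,\frac{\omega_m}{b_m}\Bigr\}.
\]
In particular, under \eqref{mstar} the supremum is at least $\frac1{2\Delta}\min\{\frac{\sigma^2}{2d},\frac\rho\Delta\}\,\delta_n^*$.
\end{theo}

The last assertion is Theorem 2.3 of CJ, with $1/2$ in place of $1/4$.

\subsection{The upper bound.}
We first give a bound for an arbitrary dimension. The integer $r$ in it is free: it appears neither in the estimator nor in the moment assumptions.

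\begin{prop}\label{pr:upper}
Let $X\in\cX_\mu^4$ and $\epsilon\in\cE_\mu^4$. For all integers $n,m,r\ge1$ and every threshold $\gamma\ge8d/\upsilon_m$, the estimator \eqref{est} satisfies
\begin{multline*}
\sup_{\beta\in\cW_b^\rho}\Ex\nm{\widehat\beta-\beta}_\omega^2\le4d^4\rho\,\frac{\omega_{m+1}}{b_{m+1}}\\
+d^5(\sigma^2+\rho\Lambda)\,\kappa_m\Bigl\{512\,d\mu\,\frac mn+9\sqrt\mu\,\gamma\Bigl(\frac{64\,r\mu\,m^2}{n}\Bigr)^{r/2}\Bigr\}.
\end{multline*}
\end{prop}

The main theorem is the case $m=m_*$, $r=k+2$.

\begin{theo}\label{th:upper}
Let $m_*$ and $\delta_n^*$ satisfy \eqref{mstar}, and suppose that for some integer $k\ge4$
\begin{equation}\label{cond}
\frac{m_*\kappa_{m_*}}{n\,\delta_n^*}=O(1)\qquad\text{and}\qquad\frac{m_*^{k+2}}{n^{k/2-1}}=O(1).
\end{equation}
Take $m=m_*$ and $\gamma=n\max(1,8d^3\Delta/b_{m_*})$ in \eqref{est}. There is a constant $C$, depending only on $k$ and on the bounds in \eqref{cond}, with the following properties.
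\begin{itemize}
\item[(i)] If $X\in\cX_\mu^4$ and $\epsilon\in\cE_\mu^4$, then
\[
\sup_{\beta\in\cW_b^\rho}\Ex\nm{\widehat\beta-\beta}_\omega^2\le C\,\delta_n^*\,\mu^{(k+3)/2}\,d^8\Delta\,(\sigma^2+\rho\Lambda).
\]
\item[(ii)] If $X\in\cX_\eta^{4k}$ and $\epsilon\in\cE_\eta^{4k}$, then
\[
\sup_{\beta\in\cW_b^\rho}\Ex\nm{\widehat\beta-\beta}_\omega^2\le C\,\delta_n^*\,\eta\,d^8\Delta\,(\sigma^2+\rho\Lambda).
\]
\end{itemize}
\end{theo}

Together with Theorem \ref{th:lower}, this shows that $\widehat\beta$ attains the minimax rate $\delta_n^*$.

\begin{rem}
Part (ii) contains Theorem 2.4 of CJ, which has $d^{16}\Delta^2$ in place of $d^8\Delta$ and also lists the condition $m_*^{2k}/(\delta_n^*n^k)=O(1)$. In part (i) the value of $k$ is no longer tied to the number of moments. The second condition in \eqref{cond} then only asks that $m_*=O(n^\alpha)$ for some $\alpha<1/2$.\hfill$\square$
\end{rem}

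\begin{rem}
Like CJ, we compare $\widehat\beta$ with the Galerkin solution $\beta^m\in\Psi_m$ given by $[\beta^m]_{\um}=[\Gamma]_{\um}^{-1}[g]_{\um}$. CJ identify this function with the minimizer of $\nm{g-\Gamma f}$ over $f\in\Psi_m$, see their (1.7), and use the minimizing property to prove their Lemma A.3. The two functions differ in general. If $\Gamma$ acts on $\Psi_2$ as $\bigl(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\bigr)$, $\beta=\psi_2$ and $m=1$, they are $\psi_1/2$ and $4\psi_1/5$. Lemma \ref{lem:bias} below does not rely on this identification.\hfill$\square$
\end{rem}

\section{Prediction error and estimation of derivatives}\label{sec:ex}

Let $\{\psi_j\}$ be the trigonometric basis and $b_j=j^{2p}$, $p\ge0$, so that $\cW_b^\rho$ is a periodic Sobolev ellipsoid. We consider two risks. The \emph{prediction risk} corresponds to $\omega=\upsilon$. By Lemma \ref{lem:link} it is within a factor $d$ of $\Ex\ip{\Gamma(\widehat\beta-\beta),\widehat\beta-\beta}$. The \emph{Sobolev risk} of order $s\in[0,p]$ corresponds to $\omega_j=j^{2s}$, and it controls the $L^2$-error of the derivatives up to order $s$. The rates that CJ give for these examples hold under fourth moments. We write $\lesssim$ and $\sim$ for inequality and equality up to constants for large $n$, and we put $M(x):=\lfloor(\log x)^{1/(2a)}\rfloor$.

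\begin{prop}\label{pr:ex}
Let $\Gamma\in\cN_\upsilon^d$, $X\in\cX_\mu^4$, $\epsilon\in\cE_\mu^4$ and $\gamma=n$. The following bounds for $\widehat\beta$ hold uniformly over $\cW_b^\rho$.
\begin{itemize}
\item[(i)] Let $\upsilon_j=j^{-2a}$ with $a>1/2$, and $m\sim n^{1/(2p+2a+1)}$. The prediction risk is $\lesssim n^{-(2p+2a)/(2p+2a+1)}$ and the Sobolev risk is $\lesssim n^{-(2p-2s)/(2p+2a+1)}$.
\item[(ii)] Let $\upsilon_1=1$ and $\upsilon_j=\exp(-j^{2a})$, $j\ge2$, with $a>0$. For $m=M(n/(8d))$ the prediction risk is $\lesssim n^{-1}(\log n)^{1/(2a)}$. For $m=M(\sqrt n)$ the Sobolev risk is $\lesssim(\log n)^{-(p-s)/a}$.
\end{itemize}
If $\epsilon$ is standard normal and independent of $X$, no estimator improves on these rates.
\end{prop}

In case (i), CJ require $4k$ moments with $k\ge2+8/(2p+2a-1)$, a number which is unbounded as $p+a$ approaches $1/2$.

\section{Concluding remarks and perspectives}\label{sec:concl}

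The high moments in the original theorem serve to keep $[\widehat\Gamma]_{\um}$ close to $[\Gamma]_{\um}$ from both sides. Only the lower side matters for the risk, and dropping the other shortens the proof while weakening its hypotheses. We have kept the first condition in \eqref{cond}, which allows the variance to be measured by $m\kappa_m/n$ rather than $V_m$. The conjecture of CJ on the parametric rate, when $\sum_j\omega_j/\upsilon_j<\infty$, lies outside their theorem and is not addressed here. It would also be of interest to know whether the block argument can lower the moment requirements for a data-driven choice of $m$.

\appendix
\section{Appendix: Proofs}

\subsection{Proofs of Section \ref{sec:gen}}
Fix $m$ and abbreviate $G:=[\Gamma]_{\um}$ and $\widehat G:=[\widehat\Gamma]_{\um}$. For $\beta\in\cW_b^\rho$ let $\beta^m\in\Psi_m$ be given by $[\beta^m]_{\um}=G^{-1}[\Gamma\beta]_{\um}$, and put $e:=\beta-\beta^m$. By construction,
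\begin{equation}\label{orth}
\Gamma e\in\Psi_m^\perp .
\end{equation}
We introduce the standardized regressor and the residual,
\[
Z:=G^{-1/2}[X]_{\um},\qquad U:=Y-\ip{\beta^m,X}=\sigma\epsilon+\ip{e,X},
\]
their sample copies $(Z_i,U_i)$, and
\[
\xi:=\frac1n\sum_{i=1}^nU_iZ_i,\qquad R:=\frac1n\sum_{i=1}^nU_i^2,\qquad
\Omega:=\{\widehat G\ge I/\gamma\},\qquad\cA:=\{\widehat G\ge G/8\}.
\]
Thus $\Omega$ is the event on which the first line of \eqref{est} applies. Three short lemmas, on the link condition, the bias and the probability of $\cA$, are proved at the end of this subsection.

\paragraph{Proof of the lower bound.}
\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $\zeta:=\min\{\sigma^2/(2d),\ \rho\,\omega_m/(b_mV_m)\}$ and $u_j:=\{\zeta/(n\upsilon_j)\}^{1/2}$. Draw $\theta$ uniformly from $\{-1,1\}^m$, independently of the regressors and errors, and generate the sample with slope $\beta^\theta:=\sum_{j\le m}\theta_ju_j\psi_j$. Since $b/\omega$ is non-decreasing, $\nm{\beta^\theta}_b^2\le(b_m/\omega_m)\,\zeta V_m\le\rho$.

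Fix $j\le m$ and let $x_i:=u_j[X_i]_j/\sigma$. Given the regressors and the signs $\theta_l$, $l\ne j$, observing the responses amounts to observing $y_i=\theta_jx_i+\epsilon_i$, $i\le n$. The likelihood ratio of $\theta_j=1$ to $\theta_j=-1$ is $\exp(2L)$ with $L:=\sum_ix_iy_i$. Hence the conditional mean of $\theta_j$, given the sample and the other signs, is $\tanh L$. As the conditional mean is an orthogonal projection in $L^2(P)$,
\[
\Ex([\widetilde\beta]_j-\theta_ju_j)^2\ge u_j^2\,\Ex(\theta_j-\tanh L)^2=u_j^2\,\{1-\Ex\tanh(\theta_jL)\}.
\]
Now $\theta_jL=Q+N$, where $Q:=\sum_ix_i^2\ge0$ and $N:=\theta_j\sum_ix_i\epsilon_i$ has a symmetric law. The function $\tanh$ is odd and $1$-Lipschitz, and $\ip{\Gamma\psi_j,\psi_j}\le d\upsilon_j$ by \eqref{link}. Therefore
\[
\Ex\tanh(Q+N)\le\Ex Q+\Ex\tanh N=\Ex Q\le d\zeta/\sigma^2\le1/2 .
\]
The maximal risk is at least the average over $\theta$, and so at least $\frac12\sum_{j\le m}\omega_ju_j^2=\frac12\zeta V_m$. This is the first assertion. The second follows from $V_{m_*}\ge\delta_n^*/\Delta$ and $\Delta\ge1$.
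\end{proof}

\paragraph{Proof of the upper bound.}
\begin{proof}[Proof of Proposition \ref{pr:upper}]
We first show that, for every realization of the sample,
\begin{equation}\label{path}
\nm{\widehat\beta-\beta}_\omega^2\le2\nm{e}_\omega^2+128\,d\kappa_m\nm{\xi}^2+(\rho+2\kappa_m\gamma R)\,\1_{\cA^c}.
\end{equation}
Lemma \ref{lem:link} gives $G/8\ge\upsilon_mI/(8d)\ge I/\gamma$, so $\cA\subset\Omega$. Outside $\Omega$ the loss is $\nm{\beta}_\omega^2\le\nm{\beta}_b^2\le\rho$, and \eqref{path} holds. On $\Omega$, the function $f:=\widehat\beta-\beta^m\in\Psi_m$ solves $\widehat G[f]_{\um}=n^{-1}\sum_iU_i[X_i]_{\um}$. Multiplying by $[f]_{\um}^t$ we get
\[
\ip{\widehat\Gamma f,f}=\frac1n\sum_{i=1}^nU_i\ip{X_i,f}=\xi^tG^{1/2}[f]_{\um}.
\]
By the Cauchy--Schwarz inequality, the middle term is at most $R^{1/2}\ip{\widehat\Gamma f,f}^{1/2}$ and the last term is at most $\nm{\xi}\ip{\Gamma f,f}^{1/2}$. On $\cA$ the first term is at least $\ip{\Gamma f,f}/8$. Using $\upsilon_j\le1$ and Lemma \ref{lem:link}, respectively, we obtain
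\begin{align*}
&\nm{f}_\upsilon^2\le\nm{f}^2\le\gamma\ip{\widehat\Gamma f,f}\le\gamma R&&\text{on }\Omega,\\
&\nm{f}_\upsilon^2\le d\ip{\Gamma f,f}\le64\,d\,\nm{\xi}^2&&\text{on }\cA .
\end{align*}
Since $\widehat\beta-\beta=f-e$ and $\nm{f}_\omega^2\le\kappa_m\nm{f}_\upsilon^2$, this proves \eqref{path}.

It remains to take expectations. We have $U^2\le2\sigma^2\epsilon^2+2\nm{e}^2\sum_j[X]_j^2$, where $(\Ex[X]_j^4)^{1/2}\le\sqrt\mu\,d\upsilon_j$, and $\nm{e}^2\le2d^4\rho$ by Lemma \ref{lem:bias}. The triangle inequality in $L^2(P)$ gives
\[
(\Ex U^4)^{1/2}\le\tau:=4\sqrt\mu\,d^5(\sigma^2+\rho\Lambda).
\]
Because $\epsilon$ and $X$ are uncorrelated, $\Ex[UZ]=G^{-1/2}[\Gamma e]_{\um}$, which vanishes by \eqref{orth}. Each coordinate of $Z$ has fourth moment at most $\mu$. Hence
\[
\Ex\nm{\xi}^2=\frac1n\,\Ex\bigl[U^2\nm{Z}^2\bigr]\le\sqrt\mu\,\tau\,\frac mn .
\]
Finally $\Ex R^2\le\Ex U^4\le\tau^2$ by convexity, while $\rho\le\tau/4$ and $\kappa_m\gamma\ge1$. Thus
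\[
\Ex\bigl[(\rho+2\kappa_m\gamma R)\1_{\cA^c}\bigr]\le(\rho+2\kappa_m\gamma\tau)\,P(\cA^c)^{1/2}\le\tfrac94\,\kappa_m\gamma\tau\,P(\cA^c)^{1/2}.
\]
We insert these two bounds in \eqref{path}, and bound $\nm{e}_\omega^2$ by Lemma \ref{lem:bias} and $P(\cA^c)$ by Lemma \ref{lem:block}. This gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $m=m_*$, and let $K$ bound both sequences in \eqref{cond}. Keeping only the last term of $V_m$ in \eqref{mstar} gives $1/\upsilon_m\le n\Delta/b_m$. As $b_m\ge1$, it follows that $8d/\upsilon_m\le\gamma\le8d^3\Delta n$. We may therefore apply Proposition \ref{pr:upper}, and we take $r=k+2$. Then $(m^2/n)^{r/2}\le K/n^2$ by \eqref{cond}, so that
\[
\frac{\omega_{m+1}}{b_{m+1}}\le\delta_n^*,\qquad
\kappa_m\frac mn\le K\delta_n^*,\qquad
\kappa_m\gamma\Bigl(\frac{m^2}n\Bigr)^{r/2}\le8d^3\Delta K\,\frac{\kappa_m}{n}\le8d^3\Delta K^2\delta_n^* .
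\]
This proves (i) with $C=4+512K+72K^2(64r)^{r/2}$. Under the hypotheses of (ii), Jensen's inequality shows that (i) applies with $\mu=\eta^{1/k}$, and then $\mu^{(k+3)/2}\le\eta$.
\end{proof}

\paragraph{Technical assertions.}
The first lemma expresses the monotonicity of the operator square root, a special case of the inequality of \citet{Hei}. We include the standard eigenvector argument, which suffices for compact operators.

\begin{lem}\label{lem:link}
Under Assumption \ref{ass} and \eqref{link}, $d^{-1}\nm{f}_\upsilon^2\le\ip{\Gamma f,f}\le d\,\nm{f}_\upsilon^2$ for all $f\in L^2[0,1]$.
\end{lem}
\begin{proof}
Let $S,T\ge0$ be compact operators with $\nm{Sf}\le\nm{Tf}$ for all $f$. If $S\le T$ failed, then $S-T$ would have a unit eigenvector $f$ with eigenvalue $\lambda>0$, and
$\nm{Sf}^2=\nm{Tf}^2+2\lambda\ip{Tf,f}+\lambda^2>\nm{Tf}^2$.
Hence $S\le T$. Apply this to the pairs $(D,d\Gamma)$ and $(\Gamma,dD)$, where $D\psi_j=\upsilon_j\psi_j$.
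\end{proof}

\begin{lem}\label{lem:bias}
Under Assumption \ref{ass} and \eqref{link}, for every $\beta\in\cW_b^\rho$,
\[
\nm{e}_\omega^2\le2d^4\rho\,\omega_{m+1}/b_{m+1}\qquad\text{and}\qquad\nm{e}^2\le2d^4\rho .
\]
\end{lem}
\begin{proof}
Let $h:=\Gamma e$ and $t:=\Pi_m^\perp e=\Pi_m^\perp\beta$. By \eqref{orth} we have $h\in\Psi_m^\perp$, so $\ip{\Gamma e,e}=\ip{h,t}$ and $\ip{\Gamma h,h}\le d\upsilon_{m+1}\nm{h}^2$. The Cauchy--Schwarz inequality for the form $\ip{\Gamma\cdot,\cdot}$ gives
\[
\nm{h}^4=\ip{\Gamma e,h}^2\le\ip{\Gamma e,e}\ip{\Gamma h,h}\le d\upsilon_{m+1}\nm{t}\,\nm{h}^3 .
\]
By \eqref{link}, it follows that $\nm{e}_{\upsilon^2}\le d\nm{h}\le d^2\upsilon_{m+1}\nm{t}$. Now split the sum defining $\nm{e}_\omega^2$ after the index $m$. Since $\omega/\upsilon^2$, $b$ and $b/\omega$ are non-decreasing,
\[
\nm{e}_\omega^2\le\frac{\omega_{m+1}}{\upsilon_{m+1}^2}\nm{e}_{\upsilon^2}^2+\nm{t}_\omega^2
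\le d^4\omega_{m+1}\nm{t}^2+\nm{t}_\omega^2\le(d^4+1)\,\rho\,\frac{\omega_{m+1}}{b_{m+1}} .
\]
The second bound follows by taking $\omega\equiv1$, which also satisfies Assumption \ref{ass}.
\end{proof}

\begin{lem}\label{lem:block}
If $X\in\cX_\mu^4$, then $P(\cA^c)\le(64\,r\mu\,m^2/n)^r$ for every integer $r\ge1$.
\end{lem}
\begin{proof}
We may suppose $n\ge2r$, since otherwise the bound exceeds one. Choose $2r$ disjoint blocks $B\subset\{1,\dots,n\}$ of size $\ell:=\lfloor n/(2r)\rfloor\ge n/(4r)$, and put $A_B:=\ell^{-1}\sum_{i\in B}Z_iZ_i^t$. Call a block bad if $\nm{A_B-I}>1/2$, and good otherwise. Each of the $m^2$ entries of $A_B-I$ is centered with variance at most $\mu/\ell$, and the sum of their squares dominates $\nm{A_B-I}^2$. By Chebyshev's inequality a block is bad with probability at most $4\mu m^2/\ell\le16\,r\mu\,m^2/n$.

A good block has $A_B\ge I/2$. If at least $r$ blocks are good, then discarding all other observations gives
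\[
G^{-1/2}\widehat GG^{-1/2}=\frac1n\sum_{i=1}^nZ_iZ_i^t\ge\frac{r\ell}{2n}\,I\ge\frac18\,I ,
\]
so $\cA$ occurs. On $\cA^c$, therefore, some $r$ blocks are all bad. The blocks are independent and there are $\binom{2r}{r}\le4^r$ ways to choose $r$ of them, which gives the bound.
\end{proof}

\subsection{Proofs of Section \ref{sec:ex}}

\begin{proof}[Proof of Proposition \ref{pr:ex}]
In every case Assumption \ref{ass} holds, $8d/\upsilon_m\le n$ for large $n$, and $m^2/n\lesssim n^{-c}$ for some $c>0$. Proposition \ref{pr:upper} with a fixed $r\ge4/c$ then bounds the risk by a constant times
\begin{equation}\label{tradeoff}
\omega_{m+1}/b_{m+1}+m\kappa_m/n .
\end{equation}

In case (i), both terms are of order $m^{-2p-2a}$ for the prediction risk and of order $m^{2s-2p}$ for the Sobolev risk. So are $V_m$ and $\omega_m/b_m$, and Theorem \ref{th:lower} gives the matching lower bounds.

In case (ii) we use that $\upsilon_{M(x)+1}<1/x\le\upsilon_{M(x)}$ for large $x$. For the prediction risk, \eqref{tradeoff} is at most $(8d+m)/n$. For the Sobolev risk it is at most $(m+1)^{2s-2p}+m^{2s+1}/\sqrt n$. These are the stated rates. For the lower bound on the prediction risk, apply Theorem \ref{th:lower} with $m=M(\sqrt n)$, for which $V_m=m/n$ and $\omega_m/b_m\ge m^{-2p}/\sqrt n$. For the Sobolev risk, apply it with $m=M(n)+1$, for which $V_m\ge1\ge\omega_m/b_m=m^{2s-2p}$.
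\end{proof}

\end{document}
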